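\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cY}{\mathcal Y}
\newcommand{\MI}{\mathsf I}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\fit}{fit}
\allowdisplaybreaks

\title{\bf Decentralized Sparse Linear Regression:\\
A Cube-Root Law for the Number of Communication Rounds}
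\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many communication rounds a network needs to solve sparse
linear regression to centralized statistical precision. We work in the
high-dimensional scaling considered by Maros, Scutari, Sun and Cheng: the graph
is fixed, the dimension $d$ grows, and the $s$-sparse signal becomes estimable
only when $m_0\asymp s\log d/n$ agents pool their $n$ Gaussian samples. The best
published guarantee is of order $\sqrt\kappa\,D$ rounds at least, where $\kappa$
is the condition number and $D$ the diameter. We prove that on \emph{every}
connected graph the optimal number of rounds is
\[
D+\min_{c}\ \max_{1\le L\le\sqrt\kappa}\ L\cdot R_c(m_0/L^3),
\]
up to factors polylogarithmic in the network size and the accuracy. Here
$R_c(v)$ is the radius needed to find $v$ agents around agent $c$. The lower
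bound holds for arbitrary protocols with unlimited computation and messages
polynomially longer than a gradient. The upper bound is attained by a greedy
algorithm with gradient tracking. For a master-worker system at fixed accuracy,
the answer is $\Theta(\min\{\sqrt\kappa,m_0^{1/3}\})$. On grids of dimension at
most three, ill-conditioning costs essentially no rounds; in dimension four or
more, it can cost a polynomial factor.
\end{abstract}

\section{Introduction}
When high-dimensional data are spread over many machines, often no machine has
enough samples to estimate the model alone. The machines may report to a master
node, or they may form a mesh in which each one talks only to its neighbors. In
both architectures, a basic cost is the number of rounds of communication.

Standard guarantees express this cost as a product: the iteration count of a
centralized method, times the time needed to average over the network. This
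paper asks what the true cost is for sparse linear regression. The answer is not
such a product. It depends on how fast the balls of the graph grow, through an
exponent that comes from variable selection.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius
norm, and $\|u\|_H^2=u^\top Hu$. The vector $u_S$ equals $u$ on $S$ and zero
elsewhere. Mutual information is $\MI(\cdot\,;\cdot)$, and $\dist$ is graph
distance. The letter $C$ denotes universal constants. In the proofs, $O(\cdot)$
and $o(\cdot)$ refer to $d\to\infty$ and may depend on all parameters held
fixed; ``w.h.p.'' means with probability tending to one.

\subsection{Sparse linear regression over mesh networks}
There are $m$ agents on a connected undirected graph $\cG$ of diameter $D$.
Agent $i$ observes
\begin{equation}\label{eq:model}
y_i=X_i\theta^*+z_i,\qquad X_i\in\R^{n\times d},
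\end{equation}
where $\theta^*$ is $s$-sparse and $z_i$ is noise of variance $\sigma^2$. The
rows of $X_i$ are Gaussian, with an unknown covariance of condition number at
most $\kappa$. Put $N=mn$, $\cL_i(\theta)=\frac1{2n}\|y_i-X_i\theta\|^2$ and
$\cL=\frac1m\sum_i\cL_i$. For a set $\cC$ of agents, let $X_\cC,z_\cC$ be their
stacked data and $H_\cC=X_\cC^\top X_\cC/(n|\cC|)$.

Maros, Scutari, Sun and Cheng \cite{MSSC} proved that projected gradient
tracking (DGT) comes within $\eps$ of the centralized precision
$\sigma^2s\log d/N$ in
\[
O\Big(\frac{\kappa}{1-\rho}\,\log(m\kappa)\log\frac1\eps\Big)
\]
rounds, where $1-\rho$ is the spectral gap of the gossip matrix. They need only
$N\gtrsim s\log d$. In particular, on a fixed network the number of rounds stays
bounded as $s,N,d\to\infty$ with $s\log d/N$ constant. Acceleration replaces
$\kappa$ by $\sqrt\kappa$ \cite{MS}.

The smallest sufficient number of rounds in this limit is therefore a finite
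quantity attached to the graph, the condition number and the sampling ratio. The
comparison of topologies in \cite{MSSC} rests on upper bounds for it. Our aim is
to compute it.

\subsection{Major contributions}
Let $m_0\asymp s\log d/n$ be the number of agents whose samples suffice for
estimation. Let $R_c(v)$ be the least radius of a ball around $c$ that contains
at least $\min\{v,m\}$ agents; thus $R_c(v)=0$ for $v\le1$. Define
\begin{equation}\label{eq:Psi}
\Psi=\min_{c\in[m]}\ \sup_{1\le L\le\sqrt\kappa}\ L\cdot R_c(m_0/L^3).
\end{equation}

\begin{description}
\item[(i) The round complexity of every network.] The optimal number of rounds
$T^*$ obeys
\[
D+\frac{\Psi}{\log m}\ \lesssim\ T^*\ \lesssim\
(D+\Psi)(\log m)^{5/3}\log\frac1\eps .
\]
The ratio of the two sides is bounded independently of $\kappa$ and $d$. The
lower bound uses i.i.d.\ Gaussian data and restricts only the length of the
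messages.

\item[(ii) Network scaling.] Table~\ref{tab} evaluates the law. Three is the
critical dimension: up to logarithms, $D$ rounds suffice for all $\kappa$ on
grids of dimension at most three, and not on higher-dimensional grids. When
$m_0\asymp m$ and $\kappa\ge m^{2/3}$, a cubic grid is essentially as fast as
the complete graph.

\item[(iii) Technical ingredients.]
\textbf{(a)} \emph{Tracking a time-averaged gradient.} Our algorithm selects a
variable when the running sum of its partial derivatives crosses a threshold.
Least-squares fits on growing supports have orthogonal increments. Over a
fraction $1/L$ of the run, their time integral typically departs from a straight
line by only $L^{-3/2}$. About $m_0/L^3$ agents can supply a correction of that
size, and $L$ such corrections are needed.

\textbf{(b)} \emph{A chain of hidden supports.} The hard instance at scale $L$
has $L$ sparse factors, each of variance $L^2$ and supported on $s/L$ variables.
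They must be found in order, and each one takes $m_0/L^3$ agents. Interleaving
all scales in one chain yields the minimum over a \emph{common} center in
\eqref{eq:Psi}.

\textbf{(c)} \emph{Linearizing arbitrary messages.} The information that a
message carries about the mean of a Gaussian matrix is essentially at most the
correlation of that mean with a matrix of small Frobenius norm known to the
sender (Lemma~\ref{lem:message}). This takes the place of a span assumption.
\end{description}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
 & line & 2-d grid & 3-d grid & star, complete, Erd\H{o}s--R\'enyi\\ \hline
DGT \cite{MSSC} & $\kappa m$ & $\kappa m^{1/2}$ & $\kappa m^{1/3}$ & $\kappa$\\
Accelerated \cite{MS} & $\sqrt\kappa\,m$ & $\sqrt\kappa\,m^{1/2}$ &
$\sqrt\kappa\,m^{1/3}$ & $\sqrt\kappa$\\
Optimal (this paper) & $m$ & $m^{1/2}$ & $m^{1/3}$ &
$\min\{\sqrt\kappa,m^{1/3}\}$\\ \hline
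\end{tabular}
\caption{Rounds when $m_0\asymp m$, without logarithmic factors. The first two
rows are credited with exact averaging in $O(D)$ rounds per iteration.}
\label{tab}
\end{table}

\subsection{Related works}
\noindent\textbf{Master-worker systems.} One-shot averaging \cite{Lee} and
iterative schemes with a local surrogate loss \cite{JLY,Wang} use few rounds.
Their guarantees require $n\gtrsim s\log d$ or more, that is, $m_0\lesssim1$.

\smallskip\noindent\textbf{Mesh networks.} Besides \cite{MSSC,MS},
high-dimensional guarantees are available for penalized consensus \cite{Ji} and
quantile regression \cite{YSZ}. For strongly convex losses, similarity of the
local Hessians improves the condition number in the product bound
\cite{Tian,Kov}. The use of a pivot agent and the balls around it appears in the
work of Tyurin and Richt\'arik \cite{TR} on asynchronous stochastic
optimization. Hierarchies of smaller and smaller sketches appear in recursive
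preconditioning \cite{DS}.

\smallskip\noindent\textbf{Greedy methods.} Our selection rule is a monotone,
discrete version of the inverse scale space method \cite{BMBO,Osher}. We combine
it with gradient tracking \cite{NEXT} and the binary decomposition of prefix
sums \cite{Fen}.

\smallskip\noindent\textbf{Lower bounds.} The round lower bounds in
\cite{AS,Scaman,Tian} place a chain of Nesterov's type \cite{Nes} adversarially
on the network and restrict the form of the algorithm. Braverman et al.\
\cite{BGMNW} bound the total number of bits for sparse regression, and
\cite{DaS,GHPS} treat the detection of planted correlations. Our induction is in
the spirit of pointer chasing \cite{NW}. The decomposition behind
Lemma~\ref{lem:message} is inspired by density-restoring partitions \cite{GPW}
and by decompositions of measures into exponential tilts \cite{Eldan}.

\subsection{Paper organization}
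Sec.~\ref{sec:main} gives the assumptions, the algorithm and the theorems.
Sec.~\ref{sec:proofs} proves the theorems from three lemmas, which are
established in the appendix. Sec.~\ref{sec:concl} concludes.

\section{Round Complexity Analysis}\label{sec:main}

\subsection{Problem setup and main assumptions}
Set $C_0=2^{16}$. We have not optimized numerical constants.

\begin{assumption}[High-dimensional scaling]\label{as:scale}
The graph $\cG$ and the numbers $\kappa\ge1$, $\zeta>1$, $m_0\ge1$,
$\eps\in(0,1/400]$ and $a\in(0,1/2)$ are fixed, with $m\ge32C_0m_0$. The
dimension $d$ tends to infinity, and
\[
d^{a}\le s\le d^{1-a},\qquad n=\lceil\zeta s\log d/m_0\rceil .
\]
\end{assumption}

\begin{assumption}[Instances]\label{as:inst}
In \eqref{eq:model}, all rows are i.i.d.\ $\mathcal N(0,\Sigma)$, with
$I\preceq\Sigma\preceq\kappa I$ and $\max_j\Sigma_{jj}\le\zeta$. The vector
$\theta^*$ is $s$-sparse and $\|\theta^*\|_\Sigma\le1$. The noise is i.i.d.\
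$\mathcal N(0,\sigma^2)$, independent of the design, and
$C_0\sigma^2m_0/m\le\eps$.
\end{assumption}

The condition $m\gtrsim m_0$ is the sample-size condition
$N\gtrsim\zeta s\log d$ of \cite{MSSC}. Since $m_0/m\sim\zeta s\log d/N$, the
condition on $\sigma$ allows the target $\eps$ to be as small as a constant
multiple of the centralized precision of the LASSO.

\begin{definition}[Protocols]
In a protocol with $T\ge1$ rounds, at each time $t=0,\dots,T-1$ every agent
sends each neighbor at most $d^{1+a/2}$ bits, which arrive at time $t+1$. At
time $T$, agent $i$ outputs $\widehat\theta_i$. Messages and outputs are
arbitrary measurable functions of the agent's data, the messages it has
received, and shared randomness. The quantities in Assumption~\ref{as:scale} are
known; $\Sigma$, $\theta^*$ and $\sigma$ are not.

A protocol \emph{succeeds} if
$\mathbb P(\|\widehat\theta_i-\theta^*\|^2\le\eps)\ge3/4$ for every agent and
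every instance. Let $T^*$ be the least $T$ for which successful protocols exist
for all large $d$.
\end{definition}

\subsection{The algorithm and its guarantees}
Let $c$ attain the minimum in \eqref{eq:Psi}, and write $H_c=H_{\{c\}}$. Let
$\cC(v)$ consist of the first $\min\{m,\max\{1,\lceil v\rceil\}\}$ agents in a
breadth-first search from $c$. Agent $c$ obtains a product $H_{\cC(v)}u$ in
$2R_c(v)$ rounds, by sending $u$ down the search tree and summing on the way
back. It computes $\fit(S)$, a minimizer of $\cL_c$ among vectors supported on
$S$, without communication.

Put $Q=\lceil8\sqrt\kappa\rceil$. For each power of two $q\le Q$, let $L_q=Q/q$
and choose a weight $\eta_q>0$, with $\sum_q\eta_q\le1$. Let $q(t)$ be the
largest power of two dividing $t$. Define $\cB(0)=\emptyset$ and
$\cB(t)=\{t\}\cup\cB(t-q(t))$. The intervals $(p-q(p),p]$ with $p\in\cB(t)$
partition $(0,t]$, have distinct lengths, and satisfy $t-p<q(p)$.

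\medskip\noindent\textbf{Tracked pursuit.} Start with $S=\emptyset$. For
$b^2=1,\frac12,\frac14,\dots$, as long as $b^2>\eps/2$, agent $c$ runs the
following \emph{stage}. It sets $S_1=S$, $\theta_0=\fit(S_1)$ and
$\tau=b/(8\sqrt s)$, and collects $\nabla\cL(\theta_0)$ from the whole network.
Then, for $t=1,\dots,Q$ and with $q=q(t)$, it performs three steps.
\begin{enumerate}
\item \emph{Computation.} Set $\theta_t=\fit(S_t)$ and
\[
u_t=\theta_t-\theta_{t-q},\quad
u_t'=\frac1q\sum_{p=t-q+1}^{t}(\theta_p-\theta_{t-q}),\quad
\omega_t=\frac{\|u_t\|_{H_c}}{b\,L_q},\quad
v_t=\frac{C_0m_0\,\omega_t^2}{\eta_q^2}.
\]
\item \emph{Communication.} Collect $H_{\cC(v_t)}u_t$ and $H_{\cC(v_t)}u'_t$.
From the stored products, form
\begin{equation}\label{eq:tracker}
g_t=\frac tQ\nabla\cL(\theta_0)
+\frac1Q\sum_{p\in\cB(t)}H_{\cC(v_p)}\big(q(p)\,u'_p+(t-p)\,u_p\big).
\end{equation}
\item \emph{Selection.} Set $S_{t+1}=S_t\cup\{j:|g_{t,j}|>\tau\}$.
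\end{enumerate}
The stage ends with $S\leftarrow S_{Q+1}$. After the last stage, agent $c$
broadcasts $\widehat\theta=\fit(S)$.

\medskip
Summing over the intervals of $\cB(t)$ gives the identity
\begin{equation}\label{eq:identity}
\sum_{p=1}^t\theta_p=t\theta_0+\sum_{p\in\cB(t)}\big(q(p)\,u'_p+(t-p)\,u_p\big).
\end{equation}
Thus $g_t$ tracks $Q^{-1}\sum_{p\le t}\nabla\cL(\theta_p)$, with small
corrections delegated to small neighborhoods.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:scale} and~\ref{as:inst}, tracked pursuit can be run
with messages of $O(d\log d)$ bits, and
$\|\widehat\theta-\theta^*\|_\Sigma^2\le\eps$ w.h.p., uniformly over instances.
With suitable weights it shows that
\[
T^*\le C\,(D+\Psi)\,(\log m)^{5/3}\log(1/\eps),
\]
and it sends at most $Cm(\log m)^2\log(1/\eps)$ messages in total.
\end{theorem}

\subsection{A matching lower bound for all protocols}

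\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:scale} and~\ref{as:inst}, there is $c_1>0$, depending
only on $a$ and $\zeta$, such that
\[
T^*\ge c_1\Big(D+\frac{\Psi}{\log m}+\min\{\sqrt\kappa,\,m_0^{1/3}\}\Big).
\]
\end{theorem}

On several standard graphs the logarithms of $m$ disappear.

\begin{corollary}\label{cor}
On every graph, $T^*\le CD\min\{\sqrt\kappa,m_0^{1/3}\}\log(1/\eps)$. On the
line and the square grid, $T^*\le CD\log(1/\eps)$. Hence, with constants
depending only on $(a,\zeta,\eps)$,
\[
T^*\asymp\min\{\sqrt\kappa,m_0^{1/3}\}\ \text{ on stars and complete graphs},
\qquad T^*\asymp D\ \text{ on lines and square grids}.
\]
\end{corollary}

\noindent$\bullet$ \textbf{Impact of the network topology.} On a grid of fixed
dimension $p$, $R_c(v)\asymp v^{1/p}$ for $1<v\le m$. So $\Psi\lesssim D$ if
$p\le3$. If $p>3$ and $m_0\ge2$, then
$\Psi\asymp m_0^{1/p}\min\{\sqrt\kappa,m_0^{1/3}\}^{1-3/p}$.

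\smallskip\noindent$\bullet$ \textbf{The role of sparsity.} Uniformly over sparse
directions, one agent's Hessian matches $\Sigma$ only up to a constant factor and
an additive error of order $m_0$. Accelerated preconditioning would therefore
suggest $m_0^{1/2}$ rounds on a star. The true exponent is smaller because this
error comes from spurious correlations, which do no harm while they stay below
the selection threshold.

\smallskip\noindent$\bullet$ \textbf{Scope.} Unlike the bounds of \cite{MSSC},
ours are limit theorems for a fixed network. The upper bound uses
$n/s\to\infty$, which Assumption~\ref{as:scale} implies, and its proof gives no
practical threshold for $d$. Tightness is for bounded $\zeta$, the ratio of the
feature variances to the lower bound on the spectrum. The algorithm uses a
coordinating agent and a search tree. The lower bound covers such schemes as
well as gossip.

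\section{Proof of Main Results}\label{sec:proofs}

\subsection{Preliminaries}
We use throughout that $s\to\infty$, $s=o(n)$ and $s\log d\asymp n$. For the
upper bound we argue along an arbitrary sequence of instances, which gives
uniformity. The numbers of stages and steps do not depend on $d$, and
$\sigma=O(1)$.

The algorithm reuses its data, so we must limit the number of supports it can
visit. Call a random set $S\subseteq[d]$ \emph{thin} if w.h.p.\ it belongs to a
deterministic family of $e^{o(n)}$ sets, each of size $O(s)$.

\begin{lemma}\label{lem:thin}
Let $S$ be thin. There is a deterministic sequence $\delta_d\to0$ such that
w.h.p.\ the following holds for all nonempty $\cC\subseteq[m]$, all $u$ supported
on $S$, and $\beta\in\{0,1\}$. Put
\[
e=(H_\cC-\Sigma)u-\beta\,\frac{X_\cC^\top z_\cC}{n|\cC|},\qquad
\varrho^2=\|u\|_\Sigma^2+\beta\sigma^2 .
\]
Then $\|e_S\|\le\delta_d\varrho$, and $e=e'+e''$ with
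$\|e'\|_\infty\le3\varrho\sqrt{m_0/(s|\cC|)}$ and $\|e''\|\le\delta_d\varrho$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:thin}. \end{proof}

Within a stage, let $\bar\theta_t$ minimize $\|\theta-\theta^*\|_\Sigma^2$ among
vectors supported on $S_t$, and let $E_t\le1$ be the minimum. Define
\[
r_t=\Sigma(\bar\theta_t-\theta^*),\qquad
\bar g_t=\frac1Q\sum_{p\le t}r_p .
\]
The vector $r_t$ vanishes on $S_t$, and $\|\bar g_t\|\le\sqrt\kappa$.

\subsection{Analysis of the error dynamics}
Suppose that at the start of a stage $S_1$ is thin and $E_1\le b^2$ w.h.p. We
first control the tracking error and then show that the stage halves $b^2$.

\subsubsection{Bounding the tracking error}
\begin{proposition}\label{prop:track}
The sets $S_2,\dots,S_{Q+1}$ are thin. W.h.p., for all $q$ and $t$,
\begin{gather}
\sum_{p\le t:\ q(p)=q}\omega_p^2\le\frac{2}{L_q^2},\label{eq:energy}\\
g_t=\bar g_t+e'_t+e''_t,\qquad \|e_t'\|_\infty\le\tau/2,\qquad
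\|e''_t\|=o(1).\label{eq:track}
\end{gather}
\end{proposition}

\begin{proof}
Assume that $S_1,\dots,S_t$ are thin. We prove \eqref{eq:energy} and
\eqref{eq:track} for $t$, and then that $S_{t+1}$ is thin. Apply
Lemma~\ref{lem:thin} to $S_t\cup\supp\theta^*$. By its first conclusion, $H_c$
and $\Sigma$ differ on this set by $o(1)$ in operator norm, and
$\|\nabla\cL_c(\bar\theta_p)_{S_p}\|=o(1)$ for $p\le t$. Therefore
\begin{equation}\label{eq:close}
\|\theta_p-\bar\theta_p\|=o(1),\qquad 1\le p\le t.
\end{equation}

The vectors $X_c\theta_p$ are projections of $y_c$ onto increasing subspaces, so
the increments $\theta_p-\theta_{p-1}$ are $H_c$-orthogonal. Their squared
$H_c$-norms sum to
\[
\|\theta_t-\theta_0\|_{H_c}^2=E_1-E_t+o(1)\le2b^2 .
\]
The intervals $(p-q,p]$ with $q(p)=q$ are disjoint, and \eqref{eq:energy}
follows. Moreover, $u'_p$ is a combination of the increments that make up $u_p$,
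with coefficients in $[0,1]$. Hence $\|u'_p\|_{H_c}\le\|u_p\|_{H_c}$, and
\[
Q^{-1}\|q(p)u'_p+(t-p)u_p\|_\Sigma\le(2+o(1))\,b\,\omega_p,
\qquad p\in\cB(t).
\]

In \eqref{eq:tracker}, replace $\nabla\cL(\theta_0)$ by
$\Sigma(\theta_0-\theta^*)$ and each $H_\cC$ by $\Sigma$. By
\eqref{eq:identity} and \eqref{eq:close}, the result is within $o(1)$ of
$\bar g_t$ in Euclidean norm. Lemma~\ref{lem:thin} splits each replacement error
into a part of Euclidean norm $o(1)$ and a part that we now bound in
$\ell_\infty$. Let $\Delta=b/\sqrt{C_0s}=\tau/32$.
\begin{itemize}
\item The gradient term contributes at most
$3\sqrt{(2b^2+\sigma^2)m_0/(sm)}\le6\Delta$, because
$\sigma^2m_0/m\le\eps/C_0\le2b^2/C_0$.
\item The term $p$ contributes at most $7b\,\omega_p\sqrt{m_0/(s|\cC(v_p)|)}$.
If $|\cC(v_p)|\ge v_p$, this is at most $7\eta_{q(p)}\Delta$. Otherwise
$|\cC(v_p)|=m$, and by \eqref{eq:energy} it is at most $2\Delta\,q(p)/Q$.
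\end{itemize}
The lengths $q(p)$, $p\in\cB(t)$, are distinct and sum to $t\le Q$. The total is
therefore at most $15\Delta\le\tau/2$, which proves \eqref{eq:track}.

By \eqref{eq:track},
\[
S_{t+1}\subseteq S_t\cup\{j:|\bar g_{t,j}|>\tau/4\}\cup\{j:|e''_{t,j}|>\tau/4\}.
\]
The first two sets have size $O(s)$ and are deterministic functions of
$(S_1,\dots,S_t)$. The third has size $o(s)$. So w.h.p.\ $S_{t+1}$ is one of
$e^{o(n)}2^{O(s)}(d+1)^{o(s)}=e^{o(n)}$ fixed sets of size $O(s)$.
\end{proof}

\subsubsection{Descent}
\begin{proposition}\label{prop:descent}
W.h.p., $E_{Q+1}\le b^2/2$.
\end{proposition}
\begin{proof}
Let $A_t=S_{t+1}\setminus S_t$. Testing the point
$\bar\theta_t-\kappa^{-1}(r_t)_{A_t}$ gives
$\|(r_t)_{A_t}\|^2\le\kappa(E_t-E_{t+1})$. The sets $A_t$ are disjoint, so
\[
\Big\|\frac1Q\sum_{t\le Q}(r_t)_{A_t}\Big\|\le\frac{\sqrt\kappa\,b}{Q}\le\frac b8 .
\]
If $j\in A_t$, then $r_{p,j}=0$ for $p>t$, and thus
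$\bar g_{Q,j}=\bar g_{t-1,j}+r_{t,j}/Q$. Either $t=1$ and $\bar g_{0,j}=0$, or
$j$ was not selected at step $t-1$ and
$|\bar g_{t-1,j}|\le3\tau/2+|e''_{t-1,j}|$. If $j\notin S_{Q+1}$, then
$|\bar g_{Q,j}|\le3\tau/2+|e''_{Q,j}|$. On $S_1$, $\bar g_Q$ vanishes. Hence
$\bar g_Q$ is the sum of a vector of $\ell_\infty$ norm at most $3\tau/2$ and a
vector of Euclidean norm at most $b/8+o(1)$.

The vector $x=\theta^*_{S_1^c}$ is $s$-sparse, and
$\|x\|\le\|\bar\theta_1-\theta^*\|\le b$. Since $r_t$ vanishes on
$S_t\supseteq S_1$, we have
$E_t=\langle r_t,\bar\theta_t-\theta^*\rangle=-\langle r_t,x\rangle$. Therefore
\[
E_{Q+1}\le\frac1Q\sum_{t\le Q}E_t=-\langle\bar g_Q,x\rangle
\le\Big(\frac3{16}+\frac18+o(1)\Big)b^2\le\frac{b^2}2 .\qedhere
\]
\end{proof}

\subsection{Counting rounds (Proof of Theorem~\ref{thm:upper} and
Corollary~\ref{cor})}
By induction over the stages, the final set $S$ is thin, and w.h.p.\ its
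population error is at most $\eps/2$. As in \eqref{eq:close},
$\|\widehat\theta-\theta^*\|_\Sigma^2\le\eps/2+o(1)$. W.h.p.\ all transmitted
numbers and all operator norms $\|H_\cC\|$ are at most $d^2$. Rounding to
multiples of $d^{-10}$ thus gives messages of $O(d\log d)$ bits and changes
$e''_t$ and $\widehat\theta$ by $o(1)$.

There are at most $C\log(1/\eps)$ stages, and each takes at most
$2D+2\sum_tR_c(v_t)$ rounds. The final broadcast takes at most $D$ more. We
bound the sum on the event \eqref{eq:energy}, and abort if that event fails. At
most $L_q$ steps have $q(t)=q$.

\smallskip\noindent\emph{Theorem~\ref{thm:upper}.} Let $h=\log_2m$. Take
$\eta_q=1/(2h)$ if $L_q<\sqrt m$, and $\eta_q=\sqrt m/(4L_q)$ otherwise. The
first case covers at most $h$ values of $q$, so the weights sum to at most one.
In the second case, $v_t\le32C_0m_0/m\le1$, and the step needs no communication.
From \eqref{eq:Psi} and $R_c\le D$,
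\[
R_c(v)\le(D+\Psi)\big((v/m_0)^{1/3}+\kappa^{-1/2}\big)\qquad\text{for all }v\ge0 .
\]
H\"older's inequality and \eqref{eq:energy} give
\[
\sum_{t:\,q(t)=q}\omega_t^{2/3}\le L_q^{2/3}\,(2/L_q^2)^{1/3}\le2 .
\]
Consequently,
\[
\sum_tR_c(v_t)\le(D+\Psi)\big(2h\,(4C_0h^2)^{1/3}+Q\kappa^{-1/2}\big)
\le C(D+\Psi)h^{5/3}.
\]
The number of messages in a stage is at most
$2m+4\sum_{t:v_t>1}v_t\le2m+Cm_0h^2\sum_qL_q^{-2}\le Cmh^2$. \qed

\smallskip\noindent\emph{Corollary~\ref{cor}.} Let $L_*=m_0^{1/3}$ and
$\eta_q=\frac17\min\{L_q/L_*,L_*/L_q\}^{1/2}$; these weights sum to less than
one. A step communicates only if $v_t>1$. The number of such steps with $q(t)=q$
is at most $L_q$. When $L_q\ge L_*$, it is also at most
$\sum_{t:q(t)=q}v_t\le CL_*^2/L_q$. Summing over $q$, at most $\min\{Q,CL_*\}$
steps communicate, each for at most $2D$ rounds.

On the line and the square grid, $R_c(v)\le CD\sqrt{v/m}$. Take
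$\eta_q=\frac17L_q^{-1/4}$, whose sum is again less than one. Since
$\sum_{t:q(t)=q}\omega_t\le\sqrt{2/L_q}$, we obtain
$\sum_tR_c(v_t)\le CD\sum_qL_q^{-1/4}\le CD$. The matching lower bounds are in
Theorem~\ref{thm:lower}. \qed

\subsection{The hard instances}
From here on the notation of the algorithm is no longer in force. Let
$A=\max\{7,(25\zeta/a)^{1/3}\}$. A \emph{chain} is a positive probability vector
$(w_1,\dots,w_\Lambda)$, independent of $d$, such that $w_\Lambda=1/2$ and
\begin{equation}\label{eq:chain}
A/w_\ell\le\sqrt\kappa,\qquad \nu_\ell:=m_0(w_\ell/A)^3>1
\qquad\text{for all }\ell .
\end{equation}

Let $M=\lfloor d/s\rfloor$ and $k_\ell=\lfloor sw_\ell\rfloor$. Reserve disjoint
\emph{layers} of columns, where layer $\ell$ consists of $k_\ell$ groups of $M$
columns. Choose one column in each group, uniformly and independently. Let
$v_\ell$ be the unit vector with entries $k_\ell^{-1/2}$ on the chosen columns of
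layer $\ell$, and let $V=(v_1,\dots,v_\Lambda)$.

Put $p_0=12$, $p_\Lambda=0$, and $p_\ell=12/\max\{w_\ell,w_{\ell+1}\}$ for
$0<\ell<\Lambda$. Let $\xi_{i,\ell}\in\R^n$ and $Z_i\in\R^{n\times d}$ have
independent standard Gaussian entries. With $\beta=\sqrt{32\eps}$, define
\begin{equation}\label{eq:hard}
u_{i,\ell}=\frac{\sqrt{p_{\ell-1}}\,\xi_{i,\ell-1}-\sqrt{p_\ell}\,\xi_{i,\ell}}
{\sqrt{w_\ell}},\qquad
X_i=Z_i+\sum_\ell u_{i,\ell}v_\ell^\top,\qquad
y_i=\sqrt{12}\,\beta\,\xi_{i,0}.
\end{equation}
The entries of $u_{i,\ell}$ have variance $\lambda_\ell\le24/w_\ell^2$. Since
$\log M\ge(a-o(1))\log d$, the choice of $A$ gives, for large $d$,
\begin{equation}\label{eq:sub}
\nu_\ell\,n\lambda_\ell\le k_\ell\log M .
\end{equation}

\begin{proposition}\label{prop:valid}
For large $d$ and every value of $V$, \eqref{eq:hard} satisfies
Assumption~\ref{as:inst}. On layer $\Lambda$, $\theta^*$ equals
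$\beta'v_\Lambda$ with $\beta'\ge\sqrt{8\eps}$.
\end{proposition}
\begin{proof}
Given $V$, the samples $(x,y)$ are i.i.d.\ centered Gaussian, so they follow a
linear model. Let $u\in\R^\Lambda$ be the vector of factors of one sample, and
$\Gamma$ its covariance. For $f=(\sqrt{w_\ell}\,\phi_\ell)_{\ell}$ and
$\phi_0=0$,
\[
f^\top\Gamma f=\sum_{\ell=0}^{\Lambda-1}p_\ell(\phi_{\ell+1}-\phi_\ell)^2 .
\]
As $\sum_{\ell<\Lambda}1/p_\ell\le1/4$, Cauchy--Schwarz gives
$\|f\|^2\le\max_\ell\phi_\ell^2\le f^\top\Gamma f/4$. Also
$f^\top\Gamma f\le2\max_\ell\lambda_\ell\,\|f\|^2$. By \eqref{eq:chain},
$\Sigma=I+V\Gamma V^\top$ has its spectrum in $[1,\kappa]$. Its diagonal entries
are $1+o(1)$.

With the unit vector $\vartheta=(\sqrt{w_\ell})_\ell$, we have
$y=\beta\langle\vartheta,u\rangle$. Therefore
$\theta^*=\beta V\big(\vartheta-(I+\Gamma)^{-1}\vartheta\big)$. This vector is
$s$-sparse, and $\beta'\ge\beta(2^{-1/2}-1/5)\ge\beta/2$. Next,
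$\|\theta^*\|_\Sigma^2\le\E y^2=384\eps\le1$. Finally,
$\sigma^2\le\E(y-\beta\langle V\vartheta,x\rangle)^2=32\eps\le\eps m/(C_0m_0)$.
\end{proof}

We will turn estimates into lists as follows. Suppose that $\theta^*=\beta'v$ on
a layer with $k$ groups, where $\beta'\ge\sqrt{8\eps}$. The \emph{list} of
$\widehat\theta$ is the set of columns $j$ of that layer with
$\widehat\theta_j\ge\sqrt{2\eps/k}$, replaced by $\emptyset$ if it has more than
$3k/2$ elements. Each misclassified column adds at least $2\eps/k$ to the squared
error. So if $\|\widehat\theta-\theta^*\|^2\le\eps$, the list contains at least
half of $\supp v$.

\subsection{Propagation of information}
Define $T_0(i)=0$ and
\begin{equation}\label{eq:times}
T_\ell(i)=\min\big\{t:\ \#\{j:\ T_{\ell-1}(j)+\dist(i,j)\le t\}\ge\nu_\ell\big\}.
\end{equation}
Informally, agent $i$ can learn $v_\ell$ once it has heard from $\nu_\ell$ agents
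who knew $v_{\ell-1}$. Each $T_\ell$ is $1$-Lipschitz on the graph, being an
order statistic of $1$-Lipschitz functions. It follows that
$T_\ell\ge T_{\ell-1}$.

\begin{proposition}\label{prop:prop}
For every chain and every agent $i$, $T^*\ge T_{\Lambda-1}(i)$.
\end{proposition}

Fix $T$ and a sequence of $T$-round protocols, run on \eqref{eq:hard} with random
$V$. To bound one agent's success probability, we may fix the shared randomness
and the columns outside the layers. Let $\cF_{i,t}$ be generated by the data of
agent $i$ and the messages it has received by time $t$. Let $\xi$ collect all
$\xi_{i,\ell}$.

Write $X_i^{\ge r}$ for the block of $X_i$ formed by layers $r,\dots,\Lambda$.
Given $(V,\xi)$ and all other data, its law is $\gamma_\Theta$, the Gaussian
measure with identity covariance and mean
$\Theta=\sum_{\ell\ge r}u_{i,\ell}v_\ell^\top$. Put $\gamma=\gamma_0$. Consider
substituting another matrix for $X_i^{\ge r}$, while keeping the agent's other
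data and its incoming messages. The \emph{cell} $A^r_{i,t}$ is the set of
matrices that leave its outgoing messages at times $0,\dots,t$ unchanged. Define
\[
K^r_{i,t}=\E\log\frac{\gamma_\Theta(A^r_{i,t})}{\gamma(A^r_{i,t})}.
\]
For $t<0$ the cell is the whole space and $K^r_{i,t}=0$.

Let $\cK$ be the set of $n$-row matrices $Y$ with $\|Yx\|\le C_*\sqrt n\,\|x\|$
for all $s$-sparse $x$. Since $s\log d=O(n)$, a union bound over supports shows
that $X_i\in\cK$ w.h.p.\ for some $C_*=O(1)$. Set
$\cY=\{Y\in\cK:\|Y\|_F^2\le nd^{1-a/3}\}$. Both conditions pass to blocks of
columns.

\begin{lemma}\label{lem:message}
For all $i$, $r$ and $0\le t\le T$, there is an $\cF_{i,t}$-measurable matrix
$Y\in\cY$ such that $K^r_{i,t}\le\E\langle Y,\Theta\rangle+o(n)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:message}. \end{proof}

Say that layer $r$ is \emph{concealed} from $(i,t)$ if
\begin{equation}\label{eq:conceal}
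\MI(u_{i,r};\cF_{i,t})=o(n),\qquad
\MI(v_r;\cF_{i,t},u_{i,r})\le\lambda_rn/2+o(n).
\end{equation}
The second condition allows the agent what its own samples could reveal, and
almost nothing more.

\begin{lemma}\label{lem:conceal}
Suppose that layer $r$ is concealed from $(i,t)$.
\begin{itemize}
\item[(a)] If $\cJ$ is an $\cF_{i,t}$-measurable set of at most $d^{1-a/6}$
columns, then $\E\|(v_r)_\cJ\|^2\to0$.
\item[(b)] If $Y\in\cY$ is $\cF_{i,t}$-measurable, then
$\E\,u_{i,r}^\top Yv_r=o(n)$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix~\ref{app:conceal}. \end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prop}]
We prove the following claim by induction on $t\in\{0,\dots,T\}$: \emph{if
$r\le\Lambda$ and $t<T_{r-1}(i)$, then layer $r$ is concealed from $(i,t)$ and
$K^r_{i,t}=o(n)$.}

Fix $(i,t)$ for which such an $r$ exists, and define $\ell$ by
$T_\ell(i)\le t<T_{\ell+1}(i)$. The layers in question are those with
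$r\ge\ell+2$. Put $t_j=t-\dist(i,j)$ and $\cC=\{j:T_\ell(j)\le t_j\}$. Then
$i\in\cC$, and $|\cC|<\nu_{\ell+1}$ by \eqref{eq:times}. For $j\ne i$, let
$r_j=\ell+2$ if $j\in\cC$, and $r_j=\ell+1$ otherwise. In both cases
$t_j<T_{r_j-1}(j)$: by the Lipschitz property in the first, and by the definition
of $\cC$ in the second. As $t_j<t$, the induction hypothesis gives
$K^{r_j}_{j,t_j}=o(n)$. This is trivial when $t_j<0$, which covers the case
$t=0$.

Let $\cO$ consist of all data in the network except the blocks $X_j^{\ge r_j}$,
$j\neq i$. Let $\Pi$ consist of the messages sent by each agent $j$ at times up
to $t_j$. Every message that $j$ receives by time $t_j$ belongs to $\Pi$. Hence
$\cF_{i,t}\subseteq\sigma(\cO,\Pi)$, and, given $\cO$, the omitted blocks produce
the observed $\Pi$ exactly when each lies in its cell.

These blocks are independent given $(V,\xi,\cO)$. The conditional probability of
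the observed $\Pi$ is therefore
$\prod_{j\ne i}\gamma_{\Theta_j}(A^{r_j}_{j,t_j})$, where $\Theta_j$ is the mean
of block $j$. If the blocks had law $\gamma$, it would be
$\prod_{j\ne i}\gamma(A^{r_j}_{j,t_j})$, which defines a law for $\Pi$ that
depends on $\cO$ alone. Conditional mutual information is at most the expected
divergence from any such law. Thus
\begin{equation}\label{eq:transcript}
\MI(V,\xi;\Pi\mid\cO)\le\sum_{j\ne i}K^{r_j}_{j,t_j}=o(n).
\end{equation}

It remains to see what $\cO$ reveals. Let $\xi_{>\ell}$ collect the $\xi_{j,r}$
with $r>\ell$. It is independent of the remaining $\xi$'s, the responses and the
layers $1,\dots,\ell$, taken jointly. The rest of $\cO$ consists of layer
$\ell+1$ of the agents in $\cC$, and the later layers of agent $i$. Given $\xi$,
these pieces are independent of each other and of the earlier layers.

Consider such a piece in layer $r$, and let $U$ stack the vectors $u_{j,r}$ of
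the agents involved. There are fewer than $\nu_r$ of these agents. Given $\xi$,
each group of columns is standard Gaussian, with $U/\sqrt{k_r}$ added to one
uniformly chosen column. Its $\chi^2$-divergence from the standard Gaussian law
is $(e^{\|U\|^2/k_r}-1)/M$. So the Kullback--Leibler divergence of the piece is
at most
\[
k_r\log\big(1+e^{\|U\|^2/k_r}/M\big)\le k_r+\big(\|U\|^2-k_r\log M\big)_+ .
\]
By \eqref{eq:sub}, this has expectation $O(s+\sqrt n)=o(n)$. Therefore
$\MI(\xi_{>\ell};\cO)=o(n)$. For $r\ge\ell+2$, the vector $u_{i,r}$ is a function
of $\xi_{>\ell}$, and \eqref{eq:transcript} yields the first half of
\eqref{eq:conceal}.

Given $\xi$, the only part of $\cO$ that depends on $v_r$, $r\ge\ell+2$, is layer
$r$ of agent $i$. Comparing it with $\gamma$ gives
$\MI(v_r;\cO\mid\xi)\le\E\|u_{i,r}\|^2/2=\lambda_rn/2$. Together with
\eqref{eq:transcript}, this yields the second half. So all layers $r\ge\ell+2$
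are concealed. Lemmas~\ref{lem:message} and~\ref{lem:conceal}(b) now give
$K^r_{i,t}=o(n)$ for these $r$, completing the induction.

If $T<T_{\Lambda-1}(i)$, layer $\Lambda$ is concealed from $(i,T)$. Applying
Lemma~\ref{lem:conceal}(a) to the list of $\widehat\theta_i$ shows that
$\mathbb P(\|\widehat\theta_i-\theta^*\|^2\le\eps)\to0$. By
Proposition~\ref{prop:valid}, the protocols do not succeed for large $d$.
\end{proof}

\subsection{Choosing the chain (Proof of Theorem~\ref{thm:lower})}
We bound the three terms separately.

\smallskip\noindent\emph{The diameter.} A shortest path of length $D$ carries at
least $D/(2T^*+1)$ centers of disjoint balls of radius $T^*$. So some agent's
output depends on the data of at most $3T^*m/D$ agents. Take $\Sigma=I$,
$\sigma^2=\eps m/(C_0m_0)$ and $\theta^*=\sqrt{8\eps}\,v$, where $v$ is drawn in a
single layer with $s$ groups. Comparison with $\theta^*=0$ shows that these data
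carry information at most $12C_0m_0nT^*/D$ about $v$. If $\cJ$ is the list of the
output, the Donsker--Varadhan inequality gives
\[
\tfrac38\,s\log M\le\log M\cdot\E|\cJ\cap\supp v|
\le12C_0m_0nT^*/D+\E\sum_{\text{groups }G}\log(1+|\cJ\cap G|).
\]
The last sum is at most $3s/2$. Dividing by $s\log d$ and letting $d\to\infty$,
we get
\begin{equation}\label{eq:diam}
T^*\ge aD/(32C_0\zeta).
\end{equation}

\noindent\emph{A tour.} Among the agents counted in \eqref{eq:times}, one is at
distance at least $R_i(\nu_\ell)$ from $i$. Choose such agents backward from
$\ell=\Lambda-1$. By Proposition~\ref{prop:prop}, every chain gives agents
$i_0,\dots,i_{\Lambda-1}$ with
\begin{equation}\label{eq:tour}
d_\ell:=\dist(i_{\ell-1},i_\ell)\ge R_{i_\ell}(\nu_\ell)\ge1,\qquad
\sum_{\ell=1}^{\Lambda-1}d_\ell\le T^* .
\end{equation}

\noindent\emph{One scale.} Let $P\ge0$ be the largest integer with
$2AP<\min\{\sqrt\kappa,m_0^{1/3}\}$. If $P\ge1$, then $P$ weights $1/(2P)$
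followed by $1/2$ form a chain, so $T^*\ge P$. In every case,
$\min\{\sqrt\kappa,m_0^{1/3}\}\le2A(P+1)\le4AT^*$.

\smallskip\noindent\emph{All scales.} Call $L\ge1$ \emph{active} if
$L\le\sqrt\kappa$ and $L^3<m_0$. Only active values contribute to
\eqref{eq:Psi}. If $2A$ is not active, then $\Psi\le2AD$ and \eqref{eq:diam}
suffices. Otherwise let $J\ge0$ be the largest integer such that $2A(J+1)2^J$ is
active, and put $L_j=2A(J+1)2^j$. Every active $L$ is less than $4L_J$, and
$J+1\le\log_2m$.

Number the nodes of the complete binary tree of depth $J$ as $1,\dots,\Lambda-1$
in symmetric order (left subtree, root, right subtree). Give each node of depth
$j$ the weight $A/L_j$. These weights sum to $1/2$. Followed by $w_\Lambda=1/2$,
they form a chain with $\nu_\ell=m_0/L_j^3$ at depth $j$.

In \eqref{eq:tour}, each subtree corresponds to consecutive steps of the tour;
call the sum of its $d_\ell$ its length. Descend from the root, always entering
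the child subtree of smaller length. The subtree reached at depth $j$ has length
at most $2^{-j}T^*$. Let $\ell_j$ be its root, and set $c=i_{\ell_J}$. Then
\[
R_c(m_0/L_j^3)\le\dist(c,i_{\ell_j})+R_{i_{\ell_j}}(m_0/L_j^3)\le2^{1-j}T^*,
\qquad 0\le j\le J .
\]
For active $L\ge L_0$, take the largest $j\le J$ with $L_j\le L$. Then
$L\le4L_j$, and so $L\,R_c(m_0/L^3)\le16A(J+1)T^*$. For $L<L_0$, the same
quantity is at most $2A(J+1)D$. Thus $\Psi\le16A(T^*+D)\log_2m$, and
\eqref{eq:diam} completes the proof. \qed

\section{Conclusion}\label{sec:concl}
In the high-dimensional limit, sparse linear regression on a given graph takes
$D+\Psi$ rounds, up to logarithmic factors. The agents spend these rounds finding
variables. The search can be forced through $L$ sequential steps, but only at the
price of making each step visible to a coalition of $m_0/L^3$ agents.

We have not determined the exact dependence on $\eps$, or the dependence on
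$\zeta$ when it is large. Our theorems also do not cover networks that grow with
$d$, and we do not know whether a gossip scheme without a coordinator attains the
same law.

\appendix
\section{Proof of Lemma~\ref{lem:thin}}\label{app:thin}
Fix $\cC$ and a set $S$ from the deterministic family, and put $N'=n|\cC|$. Write
$z_\cC=\sigma\tilde z$ with $\tilde z$ standard Gaussian. On $\R^S\times\R$, with
norm $(\|u\|_\Sigma^2+\alpha^2)^{1/2}$, consider the linear map
\[
e(u,\alpha)=X_\cC^\top(X_\cC u-\alpha\tilde z)/N'-\Sigma u .
\]
The lemma concerns $e(u,\beta\sigma)$. For a fixed unit vector $(u,\alpha)$, the
vector $r=X_\cC u-\alpha\tilde z$ is standard Gaussian. Regressing $X_\cC$ on $r$
gives
\[
e(u,\alpha)=\Big(\frac{\|r\|^2}{N'}-1\Big)\Sigma u+\frac{\|r\|}{N'}\,g,\qquad
g\sim\mathcal N(0,\Sigma-\Sigma uu^\top\Sigma).
\]
The Euclidean distance from $g$ to the cube of radius $2\sqrt{\zeta\log d}$ has
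median zero, and $\E\|g_S\|\le\sqrt{\zeta|S|}=o(\sqrt n)$. Both this distance and
$\|g_S\|$ are $\sqrt\kappa$-Lipschitz functions of a standard Gaussian vector.

Fix $\delta>0$. By Gaussian and $\chi^2$ concentration, there is $c_\delta>0$
such that for large $d$, with probability at least $1-e^{-c_\delta n}$, we have
$\|e_S\|\le\delta$, and $e$ is within distance $\delta$ of the cube of radius
\[
\tfrac94\sqrt{\zeta\log d/N'}\le\tfrac94\sqrt{m_0/(s|\cC|)} .
\]
The unit sphere has a $1/4$-net with at most $9^{|S|+1}=e^{o(n)}$ points, and the
convex hull of this net contains the ball of radius $3/4$. A union bound covers
all net points, all $S$ in the family and all $\cC$. Both conditions on $e$ are
convex, so they extend to all unit vectors with the bounds multiplied by $4/3$.
Finally, let $\delta\to0$ sufficiently slowly. \qed

\section{Proof of Lemma~\ref{lem:message}}\label{app:message}
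Let $\varphi_\Theta(X)=\exp(\langle X,\Theta\rangle-\|\Theta\|_F^2/2)$ be the
density of $\gamma_\Theta$ with respect to $\gamma$, and write
$\gamma(f)=\int f\,d\gamma$. Put $B=nd^{1-a/2}$ and $\delta=1/\log d$. Call a
function $f\ge0$ \emph{regular} if there is $Y\in\cY$ such that
\begin{equation}\label{eq:regular}
\gamma_\Theta(f)\le\gamma(f)\,
\exp\Big(\langle Y,\Theta\rangle+\frac\delta2\|\Theta\|_F^2\Big)
\qquad\text{for every matrix }\Theta .
\end{equation}

\noindent\textbf{1) Finding one regular piece.} Let $0\le f\le1_\cK$ with
$\gamma(f)\ge e^{-B}$. The smooth function
$U\mapsto\log\gamma_U(f)-\frac\delta2\|U\|_F^2$ tends to $-\infty$ at infinity;
let $U$ be a maximizer. Comparison with the origin gives
$\|U\|_F^2\le2B/\delta$. Stationarity says that $Y=(1+\delta)U$ is the barycenter
of the measure $f\gamma_U$. So $Y$ lies in the compact convex set $\cK$, and
$\|Y\|_F^2\le8B/\delta$. Thus $Y\in\cY$ for large $d$. By maximality, for every
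$\Theta$,
\[
\frac{\gamma_\Theta(f\varphi_U)}{\gamma(f\varphi_U)}
=e^{\langle U,\Theta\rangle}\frac{\gamma_{U+\Theta}(f)}{\gamma_U(f)}
\le\exp\Big((1+\delta)\langle U,\Theta\rangle+\frac\delta2\|\Theta\|_F^2\Big).
\]
Hence $f\varphi_U/\max_\cK\varphi_U$ is a regular function of positive mass that
lies below $f$.

\smallskip\noindent\textbf{2) Decomposing a set.} Let $A$ be measurable. Starting
from $1_{A\cap\cK}$, repeatedly subtract a regular function that lies below the
current remainder and has at least half the supremal $\gamma$-mass among such
functions. The subtracted masses tend to zero. So no regular function of positive
mass lies below the limiting remainder, and by Step 1 that remainder has mass
less than $e^{-B}$. We obtain
\[
1_A=f_{A,0}+\sum_{k\ge1}f_{A,k},\qquad\gamma(f_{A,0}1_\cK)\le e^{-B},
\]
where all terms are nonnegative and each $f_{A,k}$ with $k\ge1$ is regular, with
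a matrix $Y_{A,k}$. Put $Y_{A,0}=0$.

\smallskip\noindent\textbf{3) Refining the messages.} Condition on the data of
agent $i$ outside $X=X_i^{\ge r}$. Only finitely many cells are then possible;
decompose each of them. Given the realized cell $A=A^r_{i,t}$ and $X$, draw a
label $k$ with probability $f_{A,k}(X)$, using fresh randomness.

Now fix also $(V,\xi)$ and the other agents' data. The incoming messages are then
determined by the agent's earlier outgoing messages. So, as $X$ varies, the cells
form a partition with $\exp(O(d^{1+a/2}))=e^{o(B)}$ parts. The conditional
expectation of $\log(\gamma_\Theta(A)/\gamma(A))$ is the divergence between
$\gamma_\Theta$ and $\gamma$ on this partition. By the log-sum inequality, it is
at most
\[
\sum_{A}\sum_{k\ge0}\gamma_\Theta(f_{A,k})
\log\frac{\gamma_\Theta(f_{A,k})}{\gamma(f_{A,k})} .
\]
Use \eqref{eq:regular} for $k\ge1$, and the log-sum inequality once more for
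$k=0$. Averaging gives
\begin{equation}\label{eq:three}
K^r_{i,t}\le\E\langle Y_{A,k},\Theta\rangle+\frac\delta2\,\E\|\Theta\|_F^2
+\E\big[1_{\{k=0\}}\log\varphi_\Theta(X)\big].
\end{equation}

The second term is $O(\delta n)=o(n)$. For the third, Cauchy--Schwarz gives
\[
\gamma_\Theta\Big(\sum_Af_{A,0}1_\cK\Big)
\le\exp\Big(\frac{\|\Theta\|_F^2-B+o(B)}2\Big).
\]
W.h.p.\ $\|\Theta\|_F^2=O(n)=o(B)$ and $X\in\cK$, so $\mathbb P(k=0)\to0$. Since
$\E(\log\varphi_\Theta(X))^2=O(n^2)$, the third term is $o(n)$.

Finally, $A$ and $X$ are determined by $\cF_{i,t}$, so the label is conditionally
independent of $\Theta$ given $\cF_{i,t}$. The first term of \eqref{eq:three} is
therefore at most $\E\max_{Y\in\cY}\langle Y,\E[\Theta\mid\cF_{i,t}]\rangle$. All
these bounds can be applied before averaging over the data first conditioned on,
so the decompositions need not depend measurably on those data. A measurable
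maximizer over the compact set $\cY$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:conceal}}\label{app:conceal}
Drop the indices, so that the layer is $X=Z+uv^\top$ with $k$ groups, and write
$X_j$ for its $j$th column. Talagrand's inequality \cite{Tal} states that any law
$\pi$ on $\R^n$ can be coupled with $\mathcal N(0,\lambda I)$ at mean squared
distance at most $2\lambda\,\mathrm{KL}(\pi\,\|\,\mathcal N(0,\lambda I))$. Apply
it to the conditional law of $u$ given $\cF$. We obtain a vector
$u'\sim\mathcal N(0,\lambda I)$, independent of $\cF$ and generated from
$(\cF,u)$ with fresh randomness. By \eqref{eq:conceal},
\[
\E\|u-u'\|^2=o(n),\qquad\MI(v;\cF,u')\le\lambda n/2+o(n).
\]

\noindent\textbf{(a)} For each column $j$, put
$f_j=\langle X_j,u'\rangle/\sqrt k+\frac a6\log d\cdot1_{\{j\in\cJ\}}$. The prior
of $v$ is a product over groups, so the Donsker--Varadhan inequality gives
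\begin{equation}\label{eq:DV}
\E\sum_{j\in\supp v}f_j\le\MI(v;\cF,u')
+\sum_{\text{groups }G}\E\log\frac1M\sum_{j\in G}e^{f_j}.
\end{equation}
We have
$\E[e^{\langle X_j,u'\rangle/\sqrt k}\mid\cF]=e^{\lambda\|X_j\|^2/(2k)}$.
Jensen's inequality, applied in each group conditionally on $\cF$, bounds the
last sum in \eqref{eq:DV} by
\[
\frac\lambda2\,\E\max_j\|X_j\|^2
+\E\sum_G\log\Big(1+\frac{d^{a/6}|\cJ\cap G|}{M}\Big)
\le\frac{\lambda n}2+o(n)+\frac dM .
\]
Here $\E\max_j\|X_j\|^2=n+o(n)$ because $\log d=o(n)$ and $k\to\infty$. Also
$d/M=O(s)=o(n)$. So the right side of \eqref{eq:DV} is at most $\lambda n+o(n)$.
Its left side equals
\[
\E\langle Xv,u'\rangle+\frac a6\,k\log d\cdot\E\|v_\cJ\|^2 .
\]
Since $\E\langle Xv,u\rangle=\lambda n$ and $\E\|Xv\|^2=O(n)$, we have
$\E\langle Xv,u'\rangle=\lambda n+o(n)$. The leading terms cancel, and
$k\log d\asymp n$ gives $\E\|v_\cJ\|^2\to0$.

\smallskip\noindent\textbf{(b)} Let $\cJ=\{j:\|Y_j\|^2>nd^{-a/6}\}$. It has at
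most $d^{1-a/6}$ elements. Since $Y\in\cK$ and $\|v\|_1=\sqrt k$,
\[
|u^\top Yv|\le C_*\sqrt n\,\|u-u'\|+C_*\sqrt n\,\|u'\|\,\|v_\cJ\|
+\sqrt k\,\max_{j\notin\cJ}|\langle u',Y_j\rangle| .
\]
The first term has expectation $o(n)$. So does the second, by part (a) and
Cauchy--Schwarz. Given $\cF$, the last maximum is over at most $d$ centered
Gaussian variables of variance at most $\lambda nd^{-a/6}$. The third term thus
has expectation $O\big(\sqrt{k\,n\,d^{-a/6}\log d}\big)=o(n)$. \qed

\begin{thebibliography}{99}\small
\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed
convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen and D.~P. Woodruff.
Communication lower bounds for statistical estimation problems via a distributed
data processing inequality. \emph{STOC}, 2016.
\bibitem{BMBO} M.~Burger, M.~M\"oller, M.~Benning and S.~Osher. An adaptive
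inverse scale space method for compressed sensing. \emph{Math. Comp.} 82, 2013.
\bibitem{DaS} Y.~Dagan and O.~Shamir. Detecting correlations with little memory
and communication. \emph{COLT}, 2018.
\bibitem{DS} M.~Derezi\'nski and A.~Sidford. Approaching optimality for solving
dense linear systems with low-rank structure. arXiv:2507.11724.
\bibitem{NEXT} P.~Di~Lorenzo and G.~Scutari. NEXT: In-network nonconvex
optimization. \emph{IEEE Trans. Signal Inf. Process. Netw.} 2, 2016.
\bibitem{Eldan} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev
inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem{Fen} P.~M. Fenwick. A new data structure for cumulative frequency
tables. \emph{Softw. Pract. Exp.} 24, 1994.
\bibitem{GHPS} S.~Garg, J.~Hastings, C.~Pabbaraju and V.~Sharan. A unified
approach to memory-sample tradeoffs for detecting planted structures.
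arXiv:2603.00770.
\bibitem{GPW} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication
lifting for BPP. \emph{FOCS}, 2017.
\bibitem{Ji} Y.~Ji, G.~Scutari, Y.~Sun and H.~Honnappa. Distributed sparse
regression via penalization. arXiv:2111.06530.
\bibitem{JLY} M.~I. Jordan, J.~D. Lee and Y.~Yang. Communication-efficient
distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114, 2019.
\bibitem{Kov} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov and G.~Scutari.
Optimal gradient sliding and its application to distributed optimization under
similarity. arXiv:2205.15136.
\bibitem{Lee} J.~D. Lee, Q.~Liu, Y.~Sun and J.~E. Taylor. Communication-efficient
sparse regression. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{MS} M.~Maros and G.~Scutari. Acceleration in distributed sparse
regression. \emph{NeurIPS}, 2022.
\bibitem{MSSC} M.~Maros, G.~Scutari, Y.~Sun and G.~Cheng. Decentralized sparse
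linear regression via gradient-tracking. \emph{J. Mach. Learn. Res.} 26, 2025.
arXiv:2201.08507.
\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.
\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity
revisited. \emph{SIAM J. Comput.} 22, 1993.
\bibitem{Osher} S.~Osher, F.~Ruan, J.~Xiong, Y.~Yao and W.~Yin. Sparse recovery
via differential inclusions. \emph{Appl. Comput. Harmon. Anal.} 41, 2016.
\bibitem{Scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee and L.~Massouli\'e.
Optimal algorithms for smooth and strongly convex distributed optimization in
networks. \emph{ICML}, 2017.
\bibitem{Tal} M.~Talagrand. Transportation cost for Gaussian and other product
measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{Tian} Y.~Tian, G.~Scutari, T.~Cao and A.~Gasnikov. Acceleration in
distributed optimization under similarity. \emph{AISTATS}, 2022.
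\bibitem{TR} A.~Tyurin and P.~Richt\'arik. On the optimal time complexities in
decentralized stochastic asynchronous optimization. arXiv:2405.16218.
\bibitem{Wang} J.~Wang, M.~Kolar, N.~Srebro and T.~Zhang. Efficient distributed
learning with sparsity. \emph{ICML}, 2017.
\bibitem{YSZ} C.~Yang, J.~Shi and Z.~Zhu. Decentralized sparse quantile
regression. arXiv:2611.04612.
\end{thebibliography}
\end{document}
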